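# Tracking Influencers From Stream Samples: Tight Sample Sizes at Constant Participation Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Streaming algorithms for tracking influencers in probabilistic activity streams do not optimize expected influence directly. They optimize its average over $n$ fixed samples of the stream, and their approximation ratios refer to this surrogate. We determine how large $n$ must be for such a ratio to carry over. Let each activity participate independently with a fixed probability $p\in(0,1)$, let the utility be any monotone submodular function, and let the budget $k$ and instance size $N$ satisfy $k^2\le N\le 2^k$. For small constant accuracy, the answer is $n=\Theta(k\log N/\log k)$. Below this size, with $p=1/2$, the $(1/2-\epsilon)$-approximate algorithm SIEVEPAIT of Zhao et al. can obtain only about $15/32$ of the optimal expected influence. Moreover, no algorithm that uses only the sampled influence of active users, and selects among them, can guarantee more than about $15/16$, even with unlimited time and memory. Above this size, the surrogate is accurate for all sets of $k$ users at once, which improves the usual union bound by a factor of $\log k$.**

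***Index Terms*—Influence maximization, sample complexity, submodular optimization, lower bounds.**

## I. INTRODUCTION

A platform that recruits influencers must choose them from a stream of reposts and replies whose relevance is uncertain. Zhao et al. [1] model this by letting each social activity participate in the analysis with some probability. The goal is to find $k$ users whose influence spread has the largest expected utility, where the utility may be any monotone submodular function.

The expectation is expensive to compute, so their algorithms draw $n$ samples of the stream and maximize the sample average. Their building block, SIEVEPAIT, is $(1/2-\epsilon)$-approximate for this surrogate. Every gain evaluation passes over all $n$ samples, so the sample size multiplies the whole update cost.

Lemma 2 of [1] shows that, at constant participation probability, a constant number of samples estimates the influence of one *fixed* set. The rest of that analysis assumes that $n$ is sufficiently large. However, the returned set depends on the samples. This raises the question that we address: *how many samples make a guarantee for the surrogate into a guarantee for expected influence?*

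The direct answer is a union bound over all candidate sets, which gives $n=O(k\log N)$ on instances of size $N$ [2]. One may hope for much less. Activities are independent, none is rare, and submodular functions of independent variables are well concentrated. Indeed, $O(\log N)$ samples suffice when the utility counts influenced users. We show that for general utilities the union bound can be improved by a factor of $\log k$ and no more.

The following example explains why. One user, the hub, has $O(\log k)$ valuable followers. The subset of them that appears in a sample is a fingerprint of that sample. A choice of $k$ further users spells out about $k\log N$ bits, enough to list $k\log N/\log k$ fingerprints. We build a submodular utility that pays extra whenever the realized fingerprint is on the list spelled by the chosen users. A set that lists the $n$ samples then looks optimal on each of them and is worse on a fresh one. We also make SIEVEPAIT spell this list by itself, on a stream that is fixed before the samples are drawn.

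Write
$$\kappa=\Big(\frac{1-p}{3-2p}\Big)^2,$$
which equals $1/16$ at $p=1/2$ and tends to $1/9$ as $p\to0$. For fixed $p$ and $\delta>0$, large $k$, and $k^2\le N\le2^k$, we make three contributions.

- With at most $ck\log N/\log k$ samples, the ratio of SIEVEPAIT for expected influence can fall to $(1-\kappa)/2+\delta$ (see Section IV).
- With the same sample size, no algorithm confined to the sampled influence of active users can guarantee more than $1-\kappa+\delta$. Exact maximization of the surrogate obeys the same bound (see Section V).
- With $Ck\log N/\log k$ samples, the surrogate is uniformly accurate whenever all nonzero participation probabilities are at least $p$. Both lower bounds therefore give the right sample size (see Section VI).

The constants $c$ and $C$ depend on $p$ and the accuracy.

## II. PROBLEM FORMULATION

### A. Some Definitions

We use the model of [1]. An activity $a$ is performed by a user $v_a$ and is credited to the set $V_a$ of users who influenced it. For a set $A$ of activities, the influence spread of $S\subseteq V$ is
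$$\sigma(S;A)=S\cup\{v_a: a\in A,\ V_a\cap S\neq\emptyset\}.$$
The utility $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular. Hence $\varphi_S(A)=f(\sigma(S;A))$ is monotone and submodular in $A$.

At the query time, each activity $a$ participates independently with probability $p_a$. Let $A_1,\dots,A_n$ be independent samples of the participating set. The *expected influence* and the *surrogate* are
$$\Phi(S)=\mathbb E\,\varphi_S(A_1),\qquad F(S)=\frac1n\sum_{i=1}^n\varphi_S(A_i).$$

An instance has *size* $N$ if it has at most $N$ users and at most $N$ activities. It is a *$p$-instance* if $p_a=p$ for all $a$ at all times. This is the probabilistic addition-only case of [1].

A user is *active* if some activity is credited to that user. Let OPT be the largest $\Phi(S)$ over sets of at most $k$ active users. Lower bounds against OPT also hold against the optimum over all of $V$. Logarithms are binary unless written $\ln$.

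### B. Algorithms That Work From Samples

SIEVEPAIT [1, Algorithm 1] keeps one candidate set for each threshold in a moving range of powers of $1+\epsilon$. The top of the range is the largest surrogate value of a single user seen so far. A set is discarded when its threshold falls below $1/(2k)$ times the best value recorded. When a user's spread grows, the user joins every set that has fewer than $k$ members and on which the user's surrogate gain reaches the threshold. The set of largest surrogate value is returned.

*Definition 1:* An algorithm is *sample-based* if it returns at most $k$ active users and learns about $f$ only through values $\varphi_S(A_i\cap P)$, where $S$ is any set of active users and $P$ is a prefix of the stream.

Such an algorithm may know the whole stream and all the samples. Its time, memory, random bits and number of queries are unlimited. SIEVEPAIT is sample-based.

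### C. The Sample Size Problem

*Problem 1:* Given a target ratio $\alpha$, find the least $n$ for which an algorithm returns $S$ with $\Phi(S)\ge\alpha\,\mathrm{OPT}$, with probability at least $2/3$, on every $p$-instance of size $N$ and budget $k$.

## III. CONSTRUCTING A UTILITY THAT MEMORIZES SAMPLES

Fix $p\in(0,1)$ and a sufficiently small $\eta>0$. Put
$$r=p(1-p),\qquad M=p+r-2\eta,\qquad L=M+r,$$
so that $r^2/L^2=\kappa+O(\eta)$. Constants in $O(\eta)$ depend only on $p$.

In Sections III–V, $k$ is large in terms of $p$ and $\eta$, and
$$k^2\le N\le 2^k,\qquad 1\le n\le c\,k\log N/\log k \tag{1}$$
for a small constant $c=c(p,\eta)\le1$. In particular, $n\le k^2$.

### A. Patterns and Keys

Every activity in our instances is a repost of a fresh item and is credited only to that item's author. Followers carry weights, and $w(\cdot)$ denotes total weight.

The *hub* has a set $U$ of $D=\lceil3\eta^{-2}\ln k\rceil$ followers. Each has weight $1/D$ and reposts the hub once. A *pattern* is a subset $b\subseteq U$, and it is *balanced* if $|w(b)-p|\le\eta$. A *list* is a multiset of $n$ balanced patterns in which any two entries satisfy $w(b\triangle b')\ge2(r-\eta)$. There are at most $2^{nD}$ lists.

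A *reliable* user has one private follower, who reposts that user $\lceil 3p^{-1}\ln N\rceil$ times. This follower is missing from a sample with probability at most $N^{-3}$.

Let $q=\lfloor N^{1/3}\rfloor$, and let $m$ be an integer with $\kappa k\le m<k$, chosen later. For each position $j\in[m]$ and symbol $s\in[q]$ there is a reliable *key user*. Its follower is denoted $(j,s)$ and has weight $r/m$. For a string $\pi$ of length at most $m$, put $K_\pi=\{(j,\pi_j):j\le|\pi|\}$. Even with $k+2$ more reliable users, the instance has size $N$.

*Lemma 1:* There is a code $\mathcal C\subseteq[q]^m$ of $2^{2nD}$ words, any two of which differ in at least $(1-\eta)m$ positions. With probability $1-O(1/k)$, the samples are *typical*: the hub's patterns $b_1,\dots,b_n$ form a list, and the follower of every reliable user appears in every sample.

A set $Y$ of key followers is *near* $z\in\mathcal C$ if $w(Y\triangle K_z)<r-\eta$. Distinct words satisfy $w(K_z\triangle K_{z'})\ge2r(1-\eta)\ge2(r-\eta)$. Thus $Y$ is near at most one word.

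### B. The Peak Function

We give each word $z$ of the code, or of a subcode, a height function $\tau_z$ on patterns. A word either *stores* a list $B_z$, in which case
$$\tau_z(X)=\max_{b\in B_z}\{M-w(b)-w(X\triangle b)\},$$
or is *genuine*, in which case
$$\tau_z(X)=M-(p-\eta)-|w(X)-(p-\eta)|.$$
In both cases,
$$\tau_z(X)\le\min\{r-\eta,\ M-w(X)\},\qquad \tau_z(\emptyset)\le r-p<0. \tag{2}$$

For a pattern $X$ and a set $Y$ of key followers, define
$$g(X,Y)=L^2-\big(L-w(X)-w(Y)\big)_+^2+\sum_z\big(\tau_z(X)-w(Y\triangle K_z)\big)_+^2, \tag{3}$$
where $x_+=\max\{x,0\}$. This is a weighted variant of the multi-peak functions of Dobzinski and Vondrák [3]. Here each peak pairs a few heavy random coordinates with many light coordinates that the algorithm chooses.

*Lemma 2:* The function $g$ is monotone and submodular in $X\cup Y$, with $g(\emptyset,\emptyset)=0$ and $g\le L^2$.

*Lemma 3:* Put $\theta_0=4(r-3\eta)r/m$.

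(a) Suppose that $z$ stores a list containing $b$, or that $z$ is genuine and $b$ is balanced. Then $\tau_z(b)=M-w(b)$ and $g(b,K_z)=L^2$. Removing any element of $K_z$ lowers this value by at least $\theta_0$.

(b) Let $X$ contain each element of $U$ independently with probability $p$. If $Y$ is fixed, $w(Y)\le r+\eta$, and $Y$ is not near a genuine word, then
$$\mathbb E\,g(X,Y)\le L^2-r^2+O(\eta).$$

Thus a word that stores the sampled patterns has full value on every sample, but it loses about a $\kappa$ fraction in expectation.

## IV. A LOWER BOUND FOR SIEVEPAIT

A misleading set is harmless unless the algorithm finds it. We now make the threshold rule search for the word that stores the samples.

### A. Steering the Sieve

Identify $U$ with $[D]$ and define
$$Q(X)=(n+1)^{\sum_{i\in X}2^{i-1}}.$$
The *score* of a list is the average of $Q$ over its entries. Different lists have different scores, because the sum of $Q$, written in base $n+1$, displays the multiplicity of each pattern.

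Take a subcode with one word per list and no genuine word. Assign the lists so that the score $e(z)$ of $B_z$ increases with the lexicographic order of $z$. For a nonempty string $\pi$ of length $j\le m$, let
$$\bar e(\pi)=\max\{e(z): z_1\cdots z_j\le_{\rm lex}\pi\},$$
with $\bar e(\pi)=0$ if there is no such word.

Fix $W>\max Q$, and let $\nu(Y)$ count the pairs in $Y$ that share a position. Define
$$\Gamma(X,Y)=|Y|\big(W-Q(X)\big)-\sum_{\pi:\ \emptyset\ne K_\pi\subseteq Y}\big(W-\bar e(\pi)\big)-W\nu(Y).$$

*Lemma 4:* The function $\Gamma$ is submodular and vanishes when $Y=\emptyset$. Every key follower has gain at most $W$. Let $B_z=\{b_1,\dots,b_n\}$, and average gains over $X=b_1,\dots,b_n$.

(a) At $Y=K_{z_1\cdots z_{j-1}}$, the average gain of $(j,s)$ is nonnegative exactly when $s\ge z_j$.

(b) At $Y=K_{z_1\cdots z_j}$, the gain of every $(j,s)$ with $s\ne z_j$ is negative.

If symbols are offered in increasing order, the first with nonnegative gain is the correct one. To let this small signal decide, we cap the gains coming from $g$:
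$$g^\circ(X,Y)=\min_{Y'\subseteq Y}\{g(X,Y')+\theta_0|Y\setminus Y'|\}.$$

*Lemma 5:* The function $g^\circ$ is monotone and submodular, $g^\circ\le g$, and every key follower has gain at most $\theta_0$. If $b\in B_z$ and $Y\subseteq K_z$, then $g^\circ(b,Y)=g(b,\emptyset)+\theta_0|Y|$.

### B. The Instance

Put
$$m=\Big\lceil\frac{(4(r-3\eta)r+\eta)\,k}{L^2}\Big\rceil,\qquad \theta=\theta_0+\frac\eta m,\qquad \theta'=\frac{\theta}{1+\min\{\epsilon,\eta\}}.$$
Then $m/k=4\kappa+O(\eta)$, so $\kappa k\le m\le k-3$. Also $L^2(1-1/m)\le k\theta\le L^2$.

Add the following reliable users: $k$ *fillers*, whose followers form a set $J$; a *top-up* user with follower $y_1$; and a *star* with follower $y_2$. For $Z\subseteq V$, let $X=Z\cap U$ and let $Y$ be the key followers in $Z$. The utility is
$$\begin{aligned}f(Z)={}&\min\{L^2,\ g^\circ(X,Y)+3\eta\,\mathbf 1[y_1\in Z]+L^2\,\mathbf 1[y_2\in Z]\}\\&+\frac\eta2w(X)+\frac\eta m|Y|+\xi\,\Gamma(X,Y)+\theta'|Z\cap J|.\end{aligned} \tag{4}$$

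This function is submodular and $f(\emptyset)=0$. Every argument of $\Gamma$ has a positive additive weight in (4). We can therefore choose $\xi>0$ so small that $f$ is monotone, $\xi|\Gamma|\le\eta/10$ everywhere, and $\xi W<\epsilon\theta$. We measure utility in units of $\theta$, so that $\theta$ is one of the algorithm's thresholds.

Each user's activities arrive consecutively. The fillers come first, then the hub, then the key users in lexicographic order of $(j,s)$, then the top-up user, and finally the star.

*Theorem 1:* For all $p\in(0,1)$ and $\delta>0$ there is $c>0$ such that the following holds for large $k$. For all $N,n$ satisfying (1) and every $\epsilon\in(0,1)$, there is a $p$-instance of size $N$ on which SIEVEPAIT, with $n$ samples and parameter $\epsilon$, returns a set $S$ with
$$\Phi(S)\le\Big(\frac{1-\kappa}2+\delta\Big)\mathrm{OPT}$$
with probability $1-O(1/k)$.

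*Remark:* The same bound holds for BASICIT [1] with decay function $h(x)=p\,\mathbf 1[x<N]$, because the instance that answers the query performs exactly this run. Theorem 1 does not contradict the guarantees in [1], which concern $F$. It is a worst-case statement, and its utility is tuned to the threshold grid. The next bound needs no such tuning.

## V. A LOWER BOUND FOR ALL SAMPLE-BASED ALGORITHMS

We now hide one genuine word among many words that fit the samples. Take $m=k-1$ and keep only the hub and the key users, with the hub's activities first. Choose a uniformly random word $z^*\in\mathcal C$ to be genuine. Every other word stores an independent, uniformly random list. The utility is
$$f(Z)=g(X,Y)+\frac\eta k\,|\{u\in Z: u\text{ is active}\}|. \tag{5}$$

*Theorem 2:* For all $p\in(0,1)$ and $\delta>0$ there is $c>0$ such that the following holds for large $k$. For all $N,n$ satisfying (1) and every sample-based algorithm, there is a $p$-instance of size $N$ on which the output satisfies
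$$\Phi(S)\le(1-\kappa+\delta)\,\mathrm{OPT}$$
with probability $1-O(1/k)$. The same holds for exact maximization of $F$ over all sets of at most $k$ users, active or not, with ties broken in any fixed order.

*Remark:* The first statement relies on Definition 1. It does not cover algorithms that draw further samples, evaluate $f$ on arbitrary sets, or deliberately recruit inactive users. In this instance, recruiting the hub's followers directly would avoid the loss.

## VI. A MATCHING UPPER BOUND

### A. Saving a Factor of $\log k$

Our instances spend $\Theta(\log k)$ bits to memorize one sample. We show that this price is unavoidable.

After inspecting $O(\log k)$ activities, we can predict $\varphi_S$ from a small decision tree. There are few such trees, so all of them are estimated accurately. Where the tree has finished its inspection, a wrong prediction has probability $k^{-\Omega(1)}$. Hence a set must pay $\Omega(\log k)$ bits for each sample on which it deviates.

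*Theorem 3:* For all $p,\epsilon\in(0,1)$ there is $C$ such that the following holds. Consider an instance of size $N$ with $2\le k\le N$, at a query time when every $p_a$ is either $0$ or at least $p$. If $n\ge Ck\log N/\log k$, then with probability at least $1-1/N$,
$$|F(S)-\Phi(S)|\le\epsilon\,\Phi(S)\qquad\text{for all }|S|\le k. \tag{6}$$

Under (6), an $\alpha$-approximation for $F$ is an $\alpha(1-2\epsilon)$-approximation for $\Phi$. Together with Theorems 1 and 2 and [1, Theorem 1], this solves Problem 1 in the following cases.

*Corollary 1:* Fix $p\in(0,1)$ and $0<\epsilon<\kappa/4$. Let $k$ be large and $k^2\le N\le2^k$. On $p$-instances, each of these goals has sample size $\Theta(k\log N/\log k)$:

- ratio $1/2-2\epsilon$ for SIEVEPAIT with parameter $\epsilon$;
- ratio $1-2\epsilon$ for the best sample-based algorithm.

In particular, $\Theta(k)$ samples are necessary and sufficient when $N=k^a$ for a fixed $a\ge2$. The update bound $O(\gamma n\epsilon^{-1}\log k)$ of [1, Theorem 2], where $\gamma$ is the average size of $V_a$, then hides a factor linear in $k$.

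### B. What Logarithmically Many Samples Achieve

Standard arguments show that the lower bounds need a utility beyond coverage, and that the loss they exhibit cannot be made unbounded.

*Theorem 4:* Under the assumption of Theorem 3 on the probabilities, let $n\ge C\log N$ for a suitable $C=C(p,\epsilon)$. Each of the following holds with probability at least $1-1/N$.

(a) If $f$ is a weighted coverage function, such as cardinality, then (6) holds.

(b) For every monotone submodular $f$, all sets $S$ satisfy $F(S)\le(1+\epsilon)\frac e{e-1}\Phi(S)$.

Hoeffding's inequality also gives $F(S^*)\ge(1-\epsilon)\mathrm{OPT}$ with high probability for a fixed optimal set $S^*$. By (b), SIEVEPAIT therefore keeps ratio $(1-1/e)/2-O(\epsilon)$ with logarithmically many samples.

## VII. RELATED WORK

The closest work is [1], which introduces the surrogate and analyzes its accuracy for a fixed set. The general $O(k\log N)$ bound is the sample average approximation bound of Kleywegt et al. [2]. Sadeh et al. [4] bound the number of simulations needed for independent-cascade and related models, also with a factor $k\log N$. For our objective at constant participation probability, we know of no earlier lower bound that grows linearly with $k$, and no earlier bound of $o(k\log N)$ for uniform accuracy.

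Recent work studies the role of the budget in reverse sampling. Zhang [5] obtains a running time independent of the budget. Seddighin [6] gives, among other results, instances on which a reverse-sampling algorithm with linear work has ratio $O(k^{-1/4})$. Those works count influenced users and sample reverse-reachable sets. Our samples are entire realizations, for which counting is easy by Theorem 4. Optimization from samples [7] is also different, since there the algorithm cannot choose which sets to evaluate.

SIEVEPAIT descends from the threshold algorithms of [8], [9]. Its ratio $1/2$ is optimal for small-memory algorithms with an exact oracle [10]. Our fillers and star follow the familiar tight examples for thresholding; see [11]. The additional factor $1-\kappa$ is caused by reusing samples.

Several ideas come from other areas. As noted, (3) adapts the multi-peak functions of [3]. Feldman [12] showed that empirical minimizers can overfit in stochastic convex optimization, and Schliserman et al. [13] make gradient methods encode their training set. Theorem 1 is analogous, but it must work with independent coins of constant bias and a utility that is submodular in the random and chosen coordinates jointly. The trees in Theorem 3 come from the decomposition of submodular functions into Lipschitz pieces [14], [15].

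## VIII. CONCLUSION

At constant participation probability, for general monotone submodular utilities and $k^2\le N\le2^k$, the Monte Carlo surrogate needs $\Theta(k\log N/\log k)$ samples to preserve the ratio of SIEVEPAIT. The same number is needed for any sample-based algorithm to be nearly optimal.

We have not determined the exact loss below this size. With $\Omega(\log N)$ samples and small $p$, the worst-case ratio of SIEVEPAIT lies between about $0.316$ and $4/9$. The best dependence of the sample size on $p$ and the accuracy also remains open.

## PROOF OF LEMMA 1

*Proof:* Choose words greedily. Each choice excludes at most $2^mq^{(1-\eta)m}$ words, so we obtain at least $(q^\eta/2)^m$ of them. The logarithm of this number is $\Omega(\eta\kappa k\log N)$. By (1), it exceeds $2nD$ when $c$ is small.

The quantities $w(b_i)$ and $w(b_i\triangle b_{i'})$ are averages of $D$ independent bits, with means $p$ and $2r$. By Hoeffding's inequality, each deviates by more than $\eta$ with probability at most $2e^{-2\eta^2D}\le2k^{-6}$. There are at most $n^2\le k^4$ such quantities. Finally, some reliable user's follower is missing from some sample with probability at most $Nn\cdot N^{-3}\le1/N$. □

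## PROOF OF LEMMA 2

*Proof:* Extend (3) to the unit cube, reading $w(\cdot\triangle\cdot)$ as weighted $\ell_1$ distance. Distance to a fixed vertex is affine on the cube, and (2) still holds.

Split the summand of a storing word into one *peak* for each $b\in B_z$. Treat the summand of a genuine word as one peak. At most one peak is positive at any point. For different words, this holds because $Y$ is near at most one word. For $b,b'\in B_z$, two positive peaks would give $w(X\triangle b)<r-\eta$ and $w(X\triangle b')<r-\eta$, contradicting the definition of a list.

Let $s=(L-w(X)-w(Y))_+$. Let $u$ be the expression being squared in the positive peak, or $0$ if there is none. Then $g=L^2-s^2+u^2$. From $w(Y)\le r+w(Y\triangle K_z)$ and (2), we get $0\le u\le s$. Hence $g\le L^2$. At the origin $u=0$, so $g=0$.

The right derivative in a coordinate $v$ is
$$2w(v)(s+\chi_vu),\qquad \chi_v\in\{-1,1\}.$$
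It is nonnegative, which proves monotonicity.

Now increase any coordinate $v'$. While $s>0$, it falls at rate $w(v')$. The continuous function $u$ changes at rate at most $w(v')$, and it vanishes once $s=0$. The sign $\chi_v$ is constant within a storing peak. Within a genuine peak, it can only change from $+1$ to $-1$, when $w(X)$ reaches $p-\eta$. Thus every right derivative is nonincreasing in every coordinate. Integrating along the edges of the cube proves submodularity. □

## PROOF OF LEMMA 3

*Proof:* (a) The definitions and (2) give $\tau_z(b)=\rho$, where $\rho=M-w(b)\ge r-3\eta$. At $(b,K_z)$ we have $s=u=\rho$, so $g=L^2$. Removing one key follower gives $s=\rho+r/m$ and $u=\rho-r/m>0$. The value falls by $4\rho r/m\ge\theta_0$.

(b) Only a word $z$ that $Y$ is near can contribute a peak, and by assumption it stores a list. For each $b\in B_z$, the mean of $w(X\triangle b)$ is $p+(1-2p)w(b)\ge2r-\eta$. By Hoeffding's inequality, except with probability $(n+2)k^{-6}$, the pattern $X$ is balanced and $w(X\triangle b)\ge r$ for all $b\in B_z$.

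In that event all peaks vanish and $s\ge r-4\eta$, so $g\le L^2-(r-4\eta)^2$. Otherwise $g\le L^2$. The claim follows for large $k$. □

## PROOF OF LEMMA 4

*Proof:* In terms of indicator variables,
$$Q(X)=\prod_{i=1}^D\Big(1+\big((n+1)^{2^{i-1}}-1\big)\mathbf 1[i\in X]\Big).$$
Thus $\Gamma$ equals $W|Y|$ minus a multilinear polynomial with nonnegative coefficients. Such a polynomial is nondecreasing and supermodular. This proves submodularity and the bound on gains. Every term of $\Gamma$ vanishes when $Y=\emptyset$.

Let $\pi=z_1\cdots z_{j-1}s$. Adding $(j,s)$ to $K_{z_1\cdots z_{j-1}}$ completes only the string $\pi$ and creates no pair. Its gain is $\bar e(\pi)-Q(X)$, with average $\bar e(\pi)-e(z)$.

If $s\ge z_j$, then $z$ takes part in the maximum defining $\bar e(\pi)$, so the average is nonnegative. If $s<z_j$, every word in that maximum precedes $z$ and has a smaller score. Since also $e(z)>0$, the average is negative. This proves (a).

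In (b), the addition also creates one pair, so the gain is $\bar e(\pi)-Q(X)-W<0$. □

## PROOF OF LEMMA 5

*Proof:* Take minimizers $Y_1'$ and $Y_2'$ for two arguments. Use $Y_1'\cup Y_2'$ for their union and $Y_1'\cap Y_2'$ for their intersection. Submodularity follows because $g$ is submodular and $|Y|-|Y'|$ is modular.

Monotonicity in $X$ is immediate. Monotonicity in $Y$ follows by restricting a minimizer to the smaller set. Taking $Y'=Y$ gives $g^\circ\le g$. Leaving a new key follower outside $Y'$ bounds its gain by $\theta_0$.

For $b\in B_z$, Lemma 3(a) and submodularity give $g(b,Y')\ge g(b,\emptyset)+\theta_0|Y'|$ for all $Y'\subseteq K_z$. Hence $Y'=\emptyset$ attains the minimum whenever $Y\subseteq K_z$. □

## PROOF OF THEOREM 1

*Proof:* Assume the samples are typical, and let $z$ store their list. While one user's activities arrive, that user's gain on a fixed set only increases. The user therefore joins a non-full set exactly when the final gain reaches the threshold. We examine the thresholds in three groups.

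• **Thresholds below $\theta$.** These are at most $\theta/(1+\epsilon)\le\theta'$. Their sets fill with the $k$ fillers and have value $k\theta'<L^2$. The pseudo-code of [1] may also discard and re-create the lowest set at each activity. Such a set holds at most the current user and has value at most $L^2+\eta/2$.

• **Thresholds above $\theta$.** These are at least $(1+\epsilon)\theta$. A filler has gain at most $\theta'$, and a key user has gain at most $\theta+\xi W$, so neither is accepted. These sets contain at most the hub, the top-up user and the star. By (4), their values are at most $L^2+\eta/2$.

• **The threshold $\theta$.** Its set takes no filler. It takes the hub, whose value is bounded below by a positive constant while $\theta=O(1/k)$.

Suppose its key users so far spell $z_1\cdots z_{j-1}$. By Lemmas 4 and 5, a symbol $s<z_j$ has gain less than $\theta_0+\eta/m=\theta$. For $s=z_j$, the first term of (4) gains exactly $\theta_0$ in every sample, since $g^\circ\le L^2$. The average gain in $\Gamma$ is nonnegative, so this symbol is accepted. Later symbols at position $j$ are rejected by Lemma 4(b). By induction, the set acquires exactly the key users of $z$.

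In sample $i$, the first term of (4) now falls short of $L^2$ by
$$(L-w(b_i))^2-m\theta_0\le(2r-\eta)^2-4(r-3\eta)r\le3\eta.$$
The top-up user and the star thus have the same gain, namely the average shortfall. If it is at least $\theta$, the top-up user is accepted and the star's gain becomes zero. Otherwise both are rejected. In either case the final set $S$ omits the star, and for large $k$,
$$F(S)\ge L^2-\theta+\eta-\eta/10>L^2+\eta/2.$$
All values in the run are at most $L^2+2\eta<2k\theta$, so this threshold is never discarded.

Consequently, $S$ is returned. By monotonicity, (4) and Lemma 3(b),
$$\Phi(S)\le\mathbb E\,g(X,K_z)+O(\eta)\le L^2-r^2+O(\eta).$$
The star and $k-1$ fillers are active and give
$$\mathrm{OPT}\ge(1-N^{-3})\big(L^2+(k-1)\theta'\big)\ge2L^2-O(\eta).$$
The ratio is at most $(1-\kappa)/2+O(\eta)$. Choose $\eta$ small in terms of $p$ and $\delta$. □

## PROOF OF THEOREM 2

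*Proof:* Fix typical samples, which are independent of the random utility, and fix the algorithm's random bits.

A query on a prefix that ends during the hub's activities has $Y=\emptyset$, so all peaks vanish. Any other query has $X=\emptyset$ or $X=b_i$ for some $i$. By (2), the peaks also vanish when $X=\emptyset$. Hence the answers, and the output $S$, depend on the utility only through the vectors
$$\mathbf t_z=(\tau_z(b_1),\dots,\tau_z(b_n)),\qquad z\in\mathcal C.$$

Let $\mathbf t^*=(M-w(b_i))_{i\le n}$ and $\mathcal G=\{z:\mathbf t_z=\mathbf t^*\}$. By Lemma 3(a), $z^*\in\mathcal G$. Let $\mu$ be the distribution of $\mathbf t_z$ for a word that stores a random list. This list equals $\{b_1,\dots,b_n\}$ with probability at least $2^{-nD}$. Therefore $\beta=\mu(\mathbf t^*)\ge2^{-nD}$.

The joint probability of a genuine word $z^*$ and a family of vectors is
$$\frac{\mathbf 1[z^*\in\mathcal G]}{\beta|\mathcal C|}\prod_{z\in\mathcal C}\mu(\mathbf t_z).$$
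Given the vectors, $z^*$ is thus uniform on $\mathcal G$.

Let $Y_S$ be the followers of the key users in $S$. This set is near at most one word. Since $|\mathcal G|-1$ is binomial with parameters $|\mathcal C|-1$ and $\beta$,
$$\Pr[Y_S\text{ is near }z^*]\le\mathbb E\frac1{|\mathcal G|}\le\frac1{\beta|\mathcal C|}\le2^{-nD}\le\frac1k.$$

We have $w(Y_S)\le rk/m\le r+\eta$. If $Y_S$ is not near $z^*$, monotonicity and Lemma 3(b) give $\Phi(S)\le L^2-r^2+O(\eta)$. On the other hand, the hub and the key users of $z^*$ give $\mathrm{OPT}\ge(1-O(1/k))L^2$ by Lemma 3(a).

The ratio is therefore at most $1-\kappa+O(\eta)$ with probability $1-O(1/k)$. Choose $\eta$ small, and fix one utility by averaging.

For the last statement, (5) gives $F(S)\le L^2+\eta$, with equality only if $S$ consists of $k$ active users. On typical samples, the hub and the key users of $z^*$ attain equality. Maximization over all users then agrees with maximization over active users, which is sample-based. □

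## PROOF OF THEOREM 3

*Proof:* We use the following result [16], [17]. Let $\psi$ be nonnegative, monotone and submodular, with all gains at most $1$. Evaluate it on a set with independent elements, and let its mean be $\mu$. Then, for $x>0$,
$$\Pr[\psi\ge(1+x)\mu]\le\Big(\frac{e^x}{(1+x)^{1+x}}\Big)^{\mu},\qquad \Pr[\psi\le(1-x)\mu]\le e^{-x^2\mu/2}.$$
In particular, if $\mu\le\ell$ and $0<\zeta\le1$, then
$$\Pr[|\psi-\mu|>\zeta\ell]\le2e^{-\zeta^2\ell/3}. \tag{7}$$

Delete the activities with $p_a=0$, and let $\mathcal A$ be those that remain. Expanding $\varphi_S$ into gains along a fixed order and using submodularity gives $\Phi(S)\ge p\,\varphi_S(\mathcal A)$. Sets with $\varphi_S(\mathcal A)=0$ satisfy (6) trivially.

For any other $S$, put $\varphi=\varphi_S/\varphi_S(\mathcal A)\in[0,1]$ and $\zeta=p\epsilon/7$. It suffices to show that the sample mean of $\varphi$ is within $7\zeta$ of its expectation. Let
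$$\ell=\lfloor(p\zeta/2)\log k\rfloor,\qquad d=\lceil\ell/(p\zeta)\rceil,$$
so that $2^d\le2\sqrt k$. If $\ell<17/\zeta^3$, then $k$ is bounded in terms of $p$ and $\epsilon$, and Hoeffding's inequality with a union bound proves the theorem. Assume henceforth that $\ell\ge17/\zeta^3$.

• **The tree.** Build a decision tree for $\varphi$, independently of the samples. At a node, let $P$ be the activities found present so far. If no uninspected activity has gain more than $1/\ell$ on $P$, the node is a *closed* leaf. Otherwise it is an *open* leaf if its depth is $d$. In the remaining case, inspect one such activity.

Each positive answer raises $\varphi(P)$ by more than $1/\ell$, so a path has at most $\ell$ positive answers. Each inspection is positive with conditional probability at least $p$. The expected depth is therefore at most $\ell/p$, and an open leaf is reached with probability at most $\zeta$.

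Define three functions of a realization:

- $T_S$ is the conditional mean of $\varphi$ at the leaf reached, rounded down to a multiple of $\zeta$.
- $O_S$ indicates that the leaf is open.
- $E_S$ indicates that the leaf is closed and $\varphi$ differs from its conditional mean by more than $\zeta$.

Then
$$|\varphi-T_S|\le2\zeta+O_S+E_S,\qquad|\mathbb E\varphi-\mathbb ET_S|\le\zeta. \tag{8}$$

• **All trees are estimated accurately.** Both $T_S$ and $O_S$ are computed by trees of depth at most $d$, with labels in a fixed subset of $[0,1]$ of size at most $2+1/\zeta$. There are at most $(N(2+1/\zeta))^{2^d}$ such functions. By Hoeffding's inequality, all their sample means are within $\zeta$ of their expectations, except with probability
$$2\big(N(2+1/\zeta)\big)^{2\sqrt k}e^{-2\zeta^2n}. \tag{9}$$

• **No set deviates often.** At a closed leaf, apply (7) to $\psi(A')=\ell(\varphi(P\cup A')-\varphi(P))$ on the uninspected activities. This gives $\mathbb EE_S\le2e^{-\zeta^2\ell/3}$. The probability that $E_S=1$ on at least $\zeta n$ samples is at most
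$$2^n\big(2e^{-\zeta^2\ell/3}\big)^{\zeta n}\le e^{-\zeta^3\ell n/4}.$$
The probability that this happens for some $S$ is at most
$$(N+1)^ke^{-\zeta^3\ell n/4}. \tag{10}$$

Since $\ell=\Theta(\log k)$ and $\sqrt k=O(k/\log k)$, both (9) and (10) are at most $1/(2N)$ for a suitable $C$. Outside these events, the sample means of $O_S$ and $E_S$ are at most $2\zeta$ and $\zeta$. The sample mean of $T_S$ is within $\zeta$ of $\mathbb ET_S$. By (8), the total error is at most $7\zeta$ for every $S$. □

## PROOF OF THEOREM 4

*Proof:* Again delete the activities with $p_a=0$.

(a) For a coverage utility, $\varphi_S(A)$ is a nonnegative constant plus a nonnegative combination of indicators $\mathbf 1[A\cap R\ne\emptyset]$. Here $R$ ranges over nonempty sets of activities, so each indicator has mean at least $p$.

Put $\zeta=p\epsilon/2$ and $d=\lceil p^{-1}\ln(1/\zeta)\rceil$. By Hoeffding's inequality, $O(d\zeta^{-2}\log N)$ samples estimate all indicators with $|R|\le d$ within $\zeta$. For larger $R$, comparison with a subset of size $d$ puts both the mean and the sample mean in $[1-2\zeta,1]$. Every indicator thus has relative error at most $\epsilon$, and so does $F(S)$.

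(b) We use the correlation gap theorem [18], [19]. For a nonnegative monotone submodular function, its mean under any distribution is at most $e/(e-1)$ times its mean under the product distribution with the same marginals.

By Chernoff's bound, with probability at least $1-1/N$, each activity $a$ appears in at most $(1+\epsilon)p_an$ samples. Draw a uniformly random sample with probability $1/(1+\epsilon)$, and the empty set otherwise. This distribution has marginals at most $p_a$, and the mean of $\varphi_S$ under it is at least $F(S)/(1+\epsilon)$. The correlation gap theorem and monotonicity give the claim for all $S$. □
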